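# One-Step Next-Latent Prediction Almost Always Determines a World Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared-error prediction learns a conditional mean, whereas a world model is a conditional law. This paper proves that, under partial observation, the mean and the one-time marginal almost always determine the law. The hidden state lives on a finite set or a compact manifold, and neither the dynamics nor the observation noise belongs to a parametric family. For every informative observation law and almost every transition, the optimal one-step forecast of any predictable scalar determines the joint density of the observations relative to the product of their marginals. One decoding rule serves all of these worlds, and it is not told the state space, the noise, or the scalar. The rule leaves only the marginal open, and exact Gaussian isotropy fixes the marginal. The result extends to actions. With $n$ hidden states, contexts shorter than $n^2$ suffice. Examples show that neither the marginal nor the word "almost" can be dropped.

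## 1 Introduction

A next-latent predictor outputs a point. Planning needs the distribution around that point. LeNEPA trains such a predictor with a one-step squared error and an isotropy penalty on the embedding (Chemeris et al., 2026; Balestriero and LeCun, 2025). Wang, Cai and Hong (2026) ask whether this signal identifies a kernel that can be rolled out. They find that it does for linear-Gaussian Markov latents, once the residual covariance is stored. Beyond that class they name three obstacles: nonlinear means, partial observation, and a penalty that constrains only the marginal. They also note that the regression cannot distinguish residual laws with the same mean.

Their examples leave open what happens in a typical nonlinear, partially observed world when the predictor reads its history. The answer proved here is that the kernel is identified, including the residual law. The argument uses all three obstacles.

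The mechanism is Bayes' rule. The optimal forecast $m$ is a ratio whose denominator is the likelihood of the history. Place $k$ copies of a token $y$ in front of a context $v$. With two hidden states, the forecast and the likelihood are

$$
m(y^kv)=m_\infty+\frac{a\theta^k}{1+b\theta^k}
=m_\infty+a\theta^k-ab\,\theta^{2k}+\cdots,
\qquad
p(y^kv)\propto\lambda_0^k(1+b\theta^k).
\tag{1}
$$

Partial observation makes the forecast depend on $k$. Nonlinearity produces the second harmonic $\theta^{2k}$, whose amplitude reveals $b$. The marginal fixes $\lambda_0$. The likelihood ratio $p(yv)/p(v)$ follows.

A continuous state replaces $\theta$ by the spectrum of a non-self-adjoint operator. Two things can then go wrong. Harmonics of different eigenvalues can cancel, and part of the operator can be invisible to all of its eigenvalues. An arbitrarily small random perturbation of the dynamics excludes both.

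The contributions are an explicit rule that recovers the dependence structure of a process from a scalar point forecast (Theorem 4), and a proof that the rule applies to almost every transition (Theorem 1). Section 3 gives both results and their consequences. Section 4 works through closed-form examples. Appendix A proves Theorem 1.

## 2 Related work

**Next-embedding prediction.** Klindt et al. (2026) prove that LeJEPA recovers Gaussian latents with Ornstein–Uhlenbeck dynamics up to rotation. Zhang et al. (2026) add actions and identify the state and its controlled conditional mean. Both results concern linear-Gaussian dynamics and observations that contain the state. Here the state is hidden and the noise law is unknown. The identified object is the law of the tokens.

**Models from predictors.** Liu et al. (2022) posed the question of identifying a hidden Markov model from its optimal squared-error predictor, and theirs is the closest earlier theorem. They identify a model with $n$ states from $\mathbb E[y_2\mid y_1]$. The emissions must be identity-covariance Gaussians with linearly independent unit-norm means, so the forecast has dimension at least $n$. Mattila et al. (2020) recover a finite model from the full posterior vectors of its filter. Tweedie's formula recovers a density from a denoiser when the noise is a known Gaussian (Efron, 2011). Richens et al. (2025) extract transitions from a goal-conditioned policy. The present theorem uses longer contexts than Liu et al. In return it allows a continuum of states, unknown nonparametric emissions, and a single output. Nonparametric identification theorems such as that of Gassiat et al. (2016) start from the joint law of the observations, which is the unknown here.

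**Genericity and spectral tools.** Recovering a generic system from one scalar is the theme of Takens (1981). The notion of "almost every" follows Hunt et al. (1992). Lemma 2 is in the spirit of Ritt's (1927) factorization of exponential sums. Lemma 3 adapts the entire-function method of Keldysh and Lidskii (see Gohberg and Krein, 1969). The resolvent estimate uses rank-one averaging as in Aizenman and Molchanov (1993). The idea that noise controls non-self-adjoint resolvents appears in Hager and Sjöstrand (2008).

## 3 What the one-step mean determines

### 3.1 Setup

The state space $\mathcal X$ is a finite set or a compact Riemannian manifold without boundary, with normalized volume. Write $\langle\alpha,\beta\rangle=\int\alpha\beta$, without conjugation, and $(\alpha\otimes\beta)h=\alpha\langle\beta,h\rangle$. Let $\varphi_1=1,\varphi_2,\dots$ be real orthonormal Laplace eigenfunctions in the usual order. On a finite set, take any real orthonormal basis that starts with $1$.

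Fix $s\ge16$. For a function $\alpha$ and an operator $K$ with entries $K_{ij}=\langle\varphi_i,K\varphi_j\rangle$, put

$$
\|\alpha\|_H^2=\sum_j j^{2s}|\langle\alpha,\varphi_j\rangle|^2,
\qquad
\|K\|_{\mathcal K}^2=\sum_{i,j}\max(i,j)^{2s}K_{ij}^2 .
$$

By Weyl's law, $H$ and $\mathcal K$ are the Sobolev spaces of order $s\dim\mathcal X$ on $\mathcal X$ and on $\mathcal X^2$. They embed in the continuous functions, and multiplication by a smooth function is bounded on $H$. Each $K\in\mathcal K$ and its transpose map $L^2$ into $H$.

A *transition* is an operator $K\in\mathcal K$ with $K1=1$ and a strictly positive density. Its stationary density $\pi=K^\top\pi$ is positive and lies in $H$.

Tokens lie in a Polish space $\mathcal Y$ with a $\sigma$-finite reference measure $\kappa$ of full support. An *emission* is a family of probability densities $g(y\mid x)>0$, jointly continuous and smooth in $x$. It is *informative* if $g(y\mid\cdot)$ is nonconstant for almost every $y$. Any nonconstant smooth sensor with additive Gaussian noise is an example.

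A *world* is a triple $(\mathcal X,K,g)$ started from $\pi$. Let $\nu$ be the law of one token. Define

$$
f_y=\frac{g(y\mid\cdot)}{\langle\pi,g(y\mid\cdot)\rangle},
\qquad T_yh=f_y\cdot Kh,
\qquad T_v=T_{y_1}\cdots T_{y_L}\quad(v=y_1\dots y_L).
$$

A *target* is a real function $e\in L^2(\nu)$ for which $\mu(x)=\mathbb E[e(y_t)\mid x_t=x]$ lies in $H$. It is *predictable* if $\mu$ is nonconstant. Predictability holds whenever some forecast beats the best constant. One coordinate of an embedding is the intended example.

The two functions to be compared are

$$
p(v)=\langle\pi,T_v1\rangle,
\qquad
m(v)=\frac{\langle\pi,T_v\mu\rangle}{\langle\pi,T_v1\rangle}.
\tag{2}
$$

The *copula* $p$ is the density of $(y_1,\dots,y_L)$ relative to $\nu^{\otimes L}$. It satisfies $p(\varnothing)=p(y)=1$. The *predictor* $m(v)=\mathbb E[e(y_{L+1})\mid v]$ minimizes the one-step squared error at each context length. It is the only continuous minimizer, because the tokens have full support. The world model is the kernel

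$$
\mathbb P(y_{L+1}\in dy\mid v)=\frac{p(vy)}{p(v)}\,\nu(dy).
\tag{3}
$$

### 3.2 Regular worlds

Fix a token $y$ and write $T=T_y$. By the Perron–Frobenius–Jentzsch theorem, $T$ has a simple, strictly dominant eigenvalue $\lambda_0>0$ with positive left and right eigenfunctions. List the other nonzero eigenvalues $\lambda_1,\lambda_2,\dots$ with algebraic multiplicity, and put $\theta_i=\lambda_i/\lambda_0$.

The logarithmic density of a set $U\subset[1,\infty)$ is the limit of $(\log r)^{-1}\int_{U\cap[1,r]}d\tau/\tau$. The token $y$ is *regular* if three conditions hold.

**(R1) No resonance.** If $\eta$ is a finitely supported integer vector with $\theta^\eta:=\prod_{i\ge1}\theta_i^{\eta_i}=1$, then $\eta=0$. In particular the nonzero eigenvalues are simple. Let $r_i,\ell_i$ be right and left eigenfunctions with $\langle\ell_i,r_i\rangle=1$.

**(R2) Visibility.** $\langle\pi,r_i\rangle\ne0$ and $\langle\ell_i,1\rangle\ne0$ for every $i$.

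**(R3) Resolvent decay.** For every $\varepsilon>0$, the set of $\tau\ge1$ with

$$
\sup_{\|\alpha\|_H,\|\beta\|_H\le1}|\langle\alpha,(I-\tau T)^{-1}\beta\rangle|>\varepsilon
$$

has logarithmic density zero. On a finite state space this says that $T$ is invertible.

The conditions are unchanged when $T$ is multiplied by a positive constant. None of them involves the target. A world is *regular* if almost every token is regular.

**Theorem 1 (Almost every world is regular).** *Let $g$ be any informative emission, $K^0$ any transition, and $\sigma>0$. With independent standard Gaussians $\xi_{ij}$, set*

$$
K=K^0+\sigma\sum_{i\ge1,\;j\ge2}\max(i,j)^{-s-2}\,\xi_{ij}\;\varphi_i\otimes\varphi_j .
\tag{4}
$$

*The probability that $K$ is a transition tends to one as $\sigma\to0$. On that event, $(\mathcal X,K,g)$ is almost surely regular.*

The proof is in Appendix A. It assumes no reversibility or other symmetry of the dynamics.

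### 3.3 Harmonics of the forecast

Say that a sequence $(u_k)$ has *expansion* $c:\mathbb C\setminus\{0\}\to\mathbb C$ if, for every $\delta>0$, only finitely many $\rho$ with $|\rho|>\delta$ have $c(\rho)\neq0$, and

$$
\limsup_{k\to\infty}\Big|u_k-\sum_{|\rho|>\delta}c(\rho)\rho^k\Big|^{1/k}\le\delta .
$$

In that case $\sum_ku_k\zeta^k$ continues meromorphically to $\mathbb C$ with principal parts $c(\rho)/(1-\rho\zeta)$. The sequence therefore determines its expansion. The same holds when the coefficients are allowed to be polynomials in $k$.

Fix a token $y$ satisfying (R1) and a word $v$. Put $Z=\langle\pi,r_0\rangle\langle\ell_0,T_v1\rangle>0$ and

$$
m_\infty=\frac{\langle\ell_0,T_v\mu\rangle}{\langle\ell_0,T_v1\rangle},
\qquad
q_k=\frac{p(y^kv)}{Z\lambda_0^k}.
$$

For $i\ge1$, put

$$
a_i=\frac{\langle\pi,r_i\rangle\langle\ell_i,T_v(\mu-m_\infty)\rangle}{Z},
\qquad
b_i=\frac{\langle\pi,r_i\rangle\langle\ell_i,T_v1\rangle}{Z}.
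\tag{5}
$$

**Lemma 2 (Harmonics reveal the denominator).** *The sequence $m(y^kv)$ converges to $m_\infty$, and $m(y^kv)-m_\infty$ has an expansion $c$. This expansion is nonzero exactly when some $a_i$ is nonzero. In that case $c$ determines the set $\{(\theta_i,b_i):b_i\ne0\}$ by a rule that does not depend on the world.*

*Proof.* Split off the eigenvalues with $|\theta_i|>\delta$ and apply the spectral radius formula to the rest of $T$. This gives

$$
q_k=1+\sum_{|\theta_i|>\delta}b_i\theta_i^k+\text{error},
\qquad
(m(y^kv)-m_\infty)\,q_k=\sum_{|\theta_i|>\delta}a_i\theta_i^k+\text{error},
$$

where both errors satisfy $\limsup|\text{error}|^{1/k}\le\delta$. Since $q_k\to1$, dropping the errors changes the quotient by an error of the same kind. What remains is a rational function of finitely many variables $w_i=\theta_i^k$, analytic at the origin. Expand it to an order $J$ with $\max_i|\theta_i|^J\le\delta$.

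The expansion is thus given by the formal series

$$
F(w)=\frac{\sum_i a_iw_i}{1+\sum_i b_iw_i}=\sum_{\eta\ge0}F_\eta w^\eta .
$$

By (R1), distinct monomials have distinct rates. Hence $c(\theta^\eta)=F_\eta$, and $c$ vanishes elsewhere. With $\mathbf e_j$ the $j$th unit vector,

$$
F_\eta=\sum_{j:\,\eta_j\ge1}a_j\,\frac{(|\eta|-1)!}{(\eta-\mathbf e_j)!}\,(-b)^{\eta-\mathbf e_j}.
\tag{6}
$$

In particular $F_{\mathbf e_i}=a_i$, which proves the second claim.

Suppose $c\neq0$, and let $\mathcal I=\{i:b_i\ne0\}$. Call $\gamma$, with $0<|\gamma|<1$, a *step* if some $\rho$ satisfies $c(\rho\gamma^n)\ne0$ for all $n\ge0$. The set of steps depends only on $c$.

Each $\theta_i$ with $i\in\mathcal I$ is a step. If $a_i\ne0$, take $j=i$, and otherwise take any $j$ with $a_j\ne0$. In both cases (6) gives $c(\theta_j\theta_i^n)=a_j(-b_i)^n\ne0$.

Conversely, each step is a nonempty product of such $\theta_i$. Both $\rho$ and $\rho\gamma$ are monomials in $\theta$, so $\rho=\theta^\eta$ and $\gamma=\theta^{\eta'}$ for integer vectors $\eta,\eta'$. By (R1) and (6), every vector $\eta+n\eta'$ is nonnegative and has total degree at most one outside $\mathcal I$. Hence $\eta'$ is nonnegative and supported on $\mathcal I$. It is nonzero because $|\gamma|<1$.

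By (R1), the numbers $\theta_i$ with $i\in\mathcal I$ are therefore exactly the steps that are not products of two or more steps.

Finally, for $i\in\mathcal I$ and $n\ge1$, formula (6) shows that $F_{\eta+n\mathbf e_i}$ is $(-b_i)^n$ times a polynomial in $n$. So for every $\rho$ that witnesses the step $\theta_i$,

$$
b_i=-\lim_{n\to\infty}\frac{c(\rho\theta_i^{n+1})}{c(\rho\theta_i^n)} .
\tag{7}
$$

∎

### 3.4 From harmonics to probabilities

On a finite state space with $T$ invertible, $q_k=1+\sum_ib_i\theta_i^k$, so Lemma 2 already gives $q_k$. On a manifold this series can diverge, and it can miss a part of $T$ whose spectrum is $\{0\}$. Condition (R3) takes the place of summing the series.

The next proof uses the $\cos\pi\varrho$ theorem of Barry (1963) in the following form. If $E$ is a nonconstant entire function of order $\varrho<1/3$, then

$$
\min_{|\zeta|=\tau}|E(\zeta)|\ge\max_{|\zeta|=\tau}|E(\zeta)|^{1/2}
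$$

on a set of $\tau$ with lower logarithmic density at least $1-3\varrho$.

**Lemma 3 (Poles determine the resolvent).** *Let $G(\zeta)=\langle\alpha,(I-\zeta T)^{-1}\beta\rangle$, where $\alpha,\beta\in H$ and $T$ is a positive multiple of a token operator satisfying (R3). Let $G'$ be a function of the same form, possibly from another world. If $G-G'$ is entire, then $G=G'$. In particular, an entire $G$ is zero.*

*Proof.* Deleting the first $j-1$ columns of $K$ leaves an operator of norm at most $j^{-s}\|K\|_{\mathcal K}$. The $j$th singular value of $T$ is therefore $O(j^{-s})$. In terms of Fredholm determinants,

$$
1+G(\zeta)=\frac{\det(I-\zeta T+\beta\otimes\alpha)}{\det(I-\zeta T)} .
$$

A rank-one perturbation shifts the singular values by at most one index. Weyl's inequality then bounds both determinants by

$$
C(1+|\zeta|)\prod_j(1+C|\zeta|j^{-s}),
$$

so both are entire of order at most $1/s$. An entire quotient of entire functions of order at most $1/s$ has order at most $1/s$. Thus $E=G-G'$ has order at most $1/16$.

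If $E$ were nonconstant, Barry's theorem would give $|E(\tau)|>1$ on a set of positive lower logarithmic density. This contradicts (R3). So $E$ is constant, and (R3) makes the constant zero. The last claim is the case $G'=0$. ∎

**Theorem 4 (The mean determines the copula).** *Consider two regular worlds on $(\mathcal Y,\kappa)$, each with a predictable target. Their state spaces, transitions, emissions and targets may differ. If their predictors agree, then their copulas agree almost everywhere at every length. If their marginals also agree, then their token processes have the same law.*

*For the second world it suffices that (R1) and (R3) hold at almost every token.*

*Proof.* Fix a word $v$ and a token $y$ at which the stated conditions hold in both worlds.

The first step is to show that some $a_i$ is nonzero in the first world. If $\beta\in H$ is real and $K\beta=0$, then $\langle\beta,(I-\tau T_y)^{-1}\beta\rangle=\|\beta\|^2$, and (R3) forces $\beta=0$. So $K$ is injective on $H$, and hence so is $T_v$. Because $\mu$ is nonconstant,

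$$
\beta:=T_v(\mu-m_\infty)\ne0 .
$$

The function $\langle\beta,(I-\zeta T_y)^{-1}\beta\rangle$ is nonzero at the origin, so by Lemma 3 it has a pole. Thus $\langle\ell_i,\beta\rangle\ne0$ for some $i$. The definition of $m_\infty$ excludes $i=0$, and (R2) gives $a_i\ne0$.

The sequence $m(y^kv)$ is common to the two worlds, so the expansion in Lemma 2 is nonzero for both. By that lemma, the worlds have the same pairs $(\theta_i,b_i)$ with $b_i\ne0$. In either world, the function

$$
G_{y,v}(\zeta)=Z^{-1}\big\langle\pi,(I-\zeta T_y/\lambda_0)^{-1}T_v1\big\rangle
$$

has Taylor series $\sum_kq_k\zeta^k$. It is meromorphic on $\mathbb C$, and its principal parts are $1/(1-\zeta)$ and $b_i/(1-\theta_i\zeta)$. By Lemma 3, the two worlds have the same $G_{y,v}$.

They therefore have the same ratio

$$
Q(y,v):=\frac{q_1}{q_0}=\frac{p(yv)}{\lambda_0\,p(v)} .
$$

Since $p(y)=p(\varnothing)=1$, the empty word gives $Q(y,\varnothing)=1/\lambda_0$. Hence, in both worlds and for almost every word,

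$$
p(y_1\dots y_L)=\prod_{t=1}^{L-1}\frac{Q(y_t,\;y_{t+1}\dots y_L)}{Q(y_t,\varnothing)} .
\tag{8}
$$

The copula and the marginal determine every finite-dimensional law. ∎

The proof is a decoding rule. It expands the forecast along $y^kv$, reads off the poles by (7), takes the unique resolvent function with those principal parts, and applies (8). Together with Theorem 1, it shows that one rule returns the kernel (3) from $(m,\nu)$ for almost every transition, simultaneously for all predictable targets.

### 3.5 Isotropy supplies the marginal

**Corollary 5 (Isotropic latents).** *Consider regular worlds whose tokens are latents $z_t\sim\mathcal N(0,I_d)$ and whose coordinate functions are targets. Suppose the optimal one-step squared error is below $d$ at some context length. Within this class, the predictor $\mathbb E[z_{t+1}\mid z_1,\dots,z_t]$ alone determines the law of $(z_t)$, and hence the law of every rollout.*

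*Proof.* The zero predictor has error $d$, so some coordinate is predictable. Apply Theorem 4 with $\nu=\kappa=\mathcal N(0,I_d)$. ∎

The two terms of the training objective are thus complementary. The regression determines the copula, and exact isotropy determines the marginal.

A learned encoder depends on $K$, so the order of quantifiers matters. Regularity does not involve the target, and it is preserved by a homeomorphic relabeling of tokens. The target and a lossless token embedding may therefore depend on $K$ in any way.

A lossy token encoder changes the emission. Suppose its weights index a measurable finite-dimensional family of informative emissions. By Theorem 1 and Fubini's theorem, for almost every $K$ the weights that give a nonregular world form a Lebesgue-null set. Adding arbitrarily small Gaussian noise to the trained weights then gives a regular world almost surely.

### 3.6 Finite states, actions and inexact predictors

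With finitely many states, the context can be bounded and the competing world needs no regularity.

**Corollary 6 (Finite states).** *Take a regular world with $n$ states and a predictable target. Any world with at most $n$ states that has the same marginal, and the same predictor on contexts shorter than $n^2$, has the same token law.*

*Proof.* Mark the second world by primes. The equation $m(v)=m'(v)$ says that

$$
(T_v\otimes T'_v)(\mu\otimes1-1\otimes\mu')
$$

is orthogonal to $\pi\otimes\pi'$, where $\otimes$ is now the Kronecker product. The span of these vectors over $|v|\le L$ grows strictly with $L$ until it stabilizes, and its dimension is at most $n^2$. So the predictors agree on all words.

Fix a regular token $y$ and take $v=\varnothing$. There are $n-1$ ratios $\theta_i$, and (R2) makes every $b_i$ nonzero. Each $\theta_i$ is then a step, so the support of the expansion generates a multiplicative group of rank $n-1$.

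The Jordan form of $T'_y$ gives a second expansion of the same sequence, with coefficients polynomial in $k$. Its rates are products of the nonzero ratios $\theta'_j$, of which there are at most $n-1$. By uniqueness of expansions, there are exactly $n-1$ of them and they are multiplicatively independent. So $T'_y$ is invertible and satisfies (R1). Theorem 4 applies. ∎

For a controlled world, let each action $u$ in a finite set have its own transition $K_u$. Start episodes from a fixed positive density $\pi\in H$, and let $\nu$ be the law of the first token. A letter is now a pair $(y,u)$, with operator $h\mapsto f_y\cdot K_uh$. Formula (2) gives the optimal predictor under any policy that uses only the observed past and assigns every action positive probability.

**Corollary 7 (Actions).** *Let the emission be informative, and perturb each $K_u$ independently as in (4). Almost surely, if all $K_u$ are transitions, the same decoding rule recovers the token law under every action sequence from $\nu$ and the predictor of any predictable target.*

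*Proof.* The proof of Theorem 4 does not use stationarity, and one-letter words still have $p=1$. Appendix A.5 gives regularity at almost every letter. ∎

The decoder evaluates $m$ on repeated tokens. Even so, a small excess loss on the training distribution is enough for approximate identification.

**Corollary 8 (Inexact predictors).** *Fix $\mathcal X$. Let $\mathcal C$ be a set of triples $(K,g,\mu)$, from regular worlds with predictable targets, that is compact in $\mathcal K\times L^1(\mathcal X\times\mathcal Y)\times H$. For every horizon $h$ and every $\delta>0$, there are $L$ and $\varepsilon>0$ with the following property.*

*Suppose one function $\hat m$ has excess squared error at most $\varepsilon$, at every context length up to $L$, in two members of $\mathcal C$. Suppose also that their marginals are within $\varepsilon$ in total variation. Then their laws of $(y_1,\dots,y_h)$ are within $\delta$ in total variation.*

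*Proof.* Otherwise there are counterexample pairs with $L\to\infty$ and $\varepsilon\to0$. Pass to a subsequence along which both members converge in $\mathcal C$.

Let $P_k$ be the density of $k$ tokens relative to $\kappa^{\otimes k}$. Both $P_k$ and $mP_k$ depend continuously on the triple, as elements of $L^1$. The limiting densities are positive, so along a further subsequence the densities and the predictors converge almost everywhere.

Excess squared error equals $\mathbb E(\hat m-m)^2$. For $k\le L$ this gives

$$
\int\min(P_k,P_k')\,(m-m')^2\,d\kappa^{\otimes k}\le4\varepsilon .
$$

By Fatou's lemma and continuity, the two limit worlds have the same predictor. They also have the same marginal. By Theorem 4 they have the same law, which contradicts the gap $\delta$. ∎

By inner regularity of the law of (4), the transition may range over a compact set that carries all but an arbitrarily small part of the probability of being a transition.

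## 4 Examples

### 4.1 Two states, where the second harmonic gives the likelihood

Let $x_t=\pm1$ keep its sign with probability $3/4$, and let $\mu(x)=x$. Take a token with $f_y(+1)=9/7$ and $f_y(-1)=5/7$. The eigenvalues of $T_y$ are $15/14$ and $3/7$, so $\theta=2/5$. Direct calculation gives

$$
m(y^k)=\frac14\cdot\frac{1-\theta^k}{1+\theta^k/8}
=\frac14-\frac9{32}\theta^k+\frac9{256}\theta^{2k}-\cdots .
$$

The decoder sees only this sequence. The ratio of the two amplitudes gives $b=1/8$, so $q_k=1+\theta^k/8$ and

$$
p(yy)=\frac{q_0q_2}{q_1^2}=\frac{51}{49}.
$$

The hidden model gives the same value, $1+\tfrac12(2/7)^2$.

### 4.2 Markov and Gaussian latents, where the harmonics are missing

The examples of Wang et al. (2026) lie outside the compact, positive setting of Section 3. They nevertheless show what (R1) and (R3) exclude.

If the token is itself a Markov state, then $m(y^kv)$ is constant for $k\ge1$. The forecast forgets in one step, and its expansion is zero. Condition (R3) rules out memory that disappears in this way.

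If a scalar Gaussian autoregression is observed in Gaussian noise, the operator of the token $0$ is a Mehler kernel. Its eigenvalue ratios are $\theta,\theta^2,\theta^3,\dots$, which violates (R1). The harmonics of the first mode land on the higher modes and can cancel against them.

### 4.3 A hidden sign, where identification fails

**Proposition 9 (Both restrictions are needed).** *Take a regular world with a predictable target on $\mathcal Y=\mathbb R^d$, with Lebesgue reference measure. Suppose the densities $g(\cdot\mid x)$ span a finite-dimensional space. Then:*

1. *Another regular world has the same predictor and a different marginal.*
2. *A nonregular world has the same predictor, the same marginal, and a different law of $(y_1,y_2)$.*

*Proof.* Choose a nonzero, continuous, compactly supported $\psi$ with $|\psi|<1$ and

$$
\int\psi(y)g(y\mid x)\,dy=\int\psi(y)e(y)g(y\mid x)\,dy=0\qquad\text{for all }x .
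$$

This is possible because the constraints span a finite-dimensional space.

For the first claim, use the emission $g(y\mid x)(1+\psi(y))$. It leaves $f_y$ and $\mu$ unchanged and multiplies $\nu$ by $1+\psi$.

For the second, add an independent symmetric Markov chain $\omega_t=\pm1$ with $\mathbb E\,\omega_t\omega_{t+1}=1/2$. Use the emission $g(y\mid x)(1+\omega\psi(y))$. In Bayes' rule, the numerator and denominator of the forecast both acquire the factor $\mathbb E\prod_t(1+\omega_t\psi(y_t))$, so the forecast is unchanged. The factor is $1$ for one token and $1+\tfrac12\psi(y_1)\psi(y_2)$ for two. By Theorem 4, the new world is not regular. ∎

No rule based on the predictor and the marginal can therefore be correct for every world.

## 5 Discussion

The result concerns the information in the predictor. Feeding mean forecasts back as inputs still does not produce samples, as Wang et al. (2026) show. Theorem 4 says that the same predictor, queried differently, specifies the kernel from which to sample.

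The decoder reads exponentially small terms and is not offered as a practical algorithm. Corollary 8 gives continuity without a rate. A stable and efficient extraction procedure remains open.

The genericity statement ranges over all sufficiently smooth positive transitions on a compact space. A structured family can lie entirely in the exceptional set, as the product worlds of Section 4.3 do. For such a family, (R1)–(R3) must be checked directly. The identified object is the law of the tokens, so information that an encoder removes from the token sequence is not restored.

## 6 Conclusion

For every informative emission and almost every transition, the one-step forecast of a single predictable scalar determines all temporal dependence among the observations. The forecast leaves the marginal free, and exact isotropy fixes it. In these worlds the two parts of the next-latent objective together determine the rollout law at every horizon.

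## A Proof details

This appendix proves Theorem 1. Since $\sum_{i,j}\max(i,j)^{-4}<\infty$, the series (4) converges almost surely in $\mathcal K$. It omits the column $j=1$, so $K$ lies in the affine space

$$
\mathcal A=\{K\in\mathcal K:K1=1\}.
$$

Transitions form an open subset of $\mathcal A$, which proves the first claim.

Fix a smooth, positive, nonconstant function $f$. Let $D$ be multiplication by $f$, and put $T=DK$. Then $T1=f$. Sections A.2–A.4 show that $T$ satisfies (R1)–(R3) almost surely on the event that $K$ is a transition.

### A.1 Analytic zero sets

Let $\Phi$ be a real-analytic function, possibly complex-valued, on a ball in $\mathcal A$. If $\Phi$ is not identically zero, then its zero set has probability zero.

To see this, note that the coordinate directions span a dense subspace. At each zero of $\Phi$, some mixed partial derivative in finitely many coordinates is therefore nonzero. The zero set is thus covered by countably many sets

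$$
\{\Psi=0,\ \partial\Psi/\partial K_{ij}\ne0\},
$$

where $\Psi$ is $\Phi$ or one of its partial derivatives. Each such set meets every line in the direction $K_{ij}$ in a countable set. The coordinates are independent and have densities, so Fubini's theorem applies.

### A.2 Absence of resonances

Fix a rational $\delta>0$. The set of $K$ for which $T$ has no eigenvalue of modulus $\delta$ is open. Cover it by countably many balls on each of which the number $n$ of eigenvalues with $|\lambda|>\delta$ is constant. On each ball, the monic polynomial with these $n$ roots has analytic coefficients (Kato, 1966).

Fix a nonzero $\eta\in\mathbb Z^n$, with positive and negative parts $\eta^\pm$. Let $\Phi$ be the product of $\lambda^{\eta^+}-\lambda^{\eta^-}$ over all orderings $\lambda$ of the $n$ roots. This is a nonzero symmetric polynomial in the roots, hence a nonzero polynomial in the coefficients. By A.1, it suffices to show that $\Phi$ does not vanish on the whole ball.

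At a point $K$ of the ball, let $V$ be the real spectral subspace of the $n$ eigenvalues. Since $TV=V$, it lies in $H$. Take any linear map $B:V\to V$, subject to $B1=0$ if $1\in V$. Extend it by $B1=0$ and by zero on the orthogonal complement of $V+\mathbb R1$. Then $K+D^{-1}B\in\mathcal A$, and the corresponding operator acts on $V$ as $T|_V+B$. For small $B$, the eigenvalues of this matrix are exactly the $n$ eigenvalues outside the circle.

As $B$ varies, $T|_V+B$ attains every real monic characteristic polynomial of degree $n$. This is immediate if $1\notin V$. If $1\in V$, then $1$ and $T1=f$ are linearly independent elements of $V$. In a basis that begins with them, the constraint on $B$ fixes only the first column, and every companion matrix has that column.

So $\Phi$ is a nonzero polynomial in $B$, and it is nonzero for some small $B$. Any resonance involves finitely many nonzero eigenvalues. A countable union over $\delta$, the balls and $\eta$ proves (R1).

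### A.3 Visibility

Let $K$ be a transition and $\lambda\ne0$ a simple eigenvalue of $T$, with eigenfunctions $r,\ell$ and $\langle\ell,r\rangle=1$. Near $K$, the quantities $\lambda,r,\ell,\pi$ are analytic, and countably many such branches cover all cases. By A.1, it suffices to find a nonzero derivative wherever one of the pairings in (R2) vanishes.

Let $S$ be the reduced resolvent, so that $Sr=0$ and

$$
S(\lambda-T)=(\lambda-T)S=I-r\otimes\ell .
\tag{9}
$$

Move $K$ in the direction $\alpha\otimes\beta$, where $\alpha,\beta\in H$ are real and $\langle\beta,1\rangle=0$. Up to multiples of $r$ and $\ell$, respectively, the eigenfunctions have derivatives

$$
\dot r=\langle\beta,r\rangle\,S(f\alpha),
\qquad
\dot\ell=\langle\ell,f\alpha\rangle\,S^\top\beta .
$$

Suppose $\langle\pi,r\rangle=0$. The function $r$ is nonconstant because $T1=f$ is nonconstant. So $\beta$ can be chosen with $\langle\beta,r\rangle\ne0$. Restrict to $\langle\pi,\alpha\rangle=0$, which keeps $\pi$ fixed. If $\langle\pi,\dot r\rangle$ vanished for all such $\alpha$, then $S^\top\pi=c\pi/f$ for a constant $c$. The transpose of (9) would give

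$$
\pi=(\lambda-K^\top D)S^\top\pi=c\lambda\,\pi/f-c\pi .
$$

Thus $1+c=c\lambda/f$, which is impossible for nonconstant $f$.

Suppose instead that $\langle\ell,1\rangle=0$. Choose $\alpha$ with $\langle\ell,f\alpha\rangle\ne0$. If $\langle\dot\ell,1\rangle$ vanished for every allowed $\beta$, then $S1$ would be a constant $c$. Equation (9) would give $1=c(\lambda-f)$, which is again impossible. This proves (R2).

### A.4 Decay of the resolvent

Put $A=D^{-1}-\tau K$ and $R=A^{-1}$, so that $(I-\tau T)^{-1}=RD^{-1}$. Since $D^{-1}$ is bounded on $H$, it suffices to estimate $R$. For each $K$, the operator $A$ is invertible outside a countable set of $\tau$. By Fubini's theorem, for almost every $\tau$ it is almost surely invertible.

Let $N=\lceil\tau^{1/(s-1)}\rceil$, so $\tau\asymp N^{s-1}$. Let $\Pi_N$ project onto the basis vectors of index at most $N$. Unmarked norms are $L^2$ norms or their operator norms. Constants may depend on $K$ and $f$ but not on $\tau$.

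*Step 1: individual entries.* Fix $i\ge2$ and $j\ge1$, and condition on all the Gaussians except $\xi_{ji}$. By the Sherman–Morrison formula, adding $\varepsilon$ to $K_{ji}$ changes $R_{ij}$ into

$$
\frac{R_{ij}}{1-\tau\varepsilon R_{ij}} .
$$

So either $R_{ij}$ is identically zero, or its reciprocal is Gaussian with standard deviation $\tau\sigma\max(i,j)^{-s-2}$. A Gaussian of standard deviation one lies in $[-\varepsilon,\varepsilon]$ with probability at most $\varepsilon$. By a union bound, with probability at least $1-1/(\sigma N)$,

$$
|R_{ij}|\le\frac{N^3\max(i,j)^{s+2}}{\tau}
\qquad(2\le i\le N,\ 1\le j\le N).
\tag{10}
$$

The failure probability is integrable against $d\tau/\tau$. Almost surely, therefore, (10) fails only on a set of $\tau$ with finite logarithmic measure. From now on, $K$ is a transition with this property, and $\tau$ is large and satisfies (10).

*Step 2: the operator norm.* Split $L^2$ into the range of $\Pi_N$ and its complement, and label the blocks $\mathrm l$ and $\mathrm h$. The tail of $K$ satisfies

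$$
\tau\|K-\Pi_NK\Pi_N\|\le\tau N^{-s}\|K\|_{\mathcal K}=O(1/N).
$$

Since $D^{-1}$ is bounded and uniformly positive, the operators $A_{\mathrm{lh}}$, $A_{\mathrm{hl}}$ and $A_{\mathrm{hh}}^{-1}$ are uniformly bounded. Block inversion gives

$$
R=\begin{pmatrix}I\\-A_{\mathrm{hh}}^{-1}A_{\mathrm{hl}}\end{pmatrix}
R_{\mathrm{ll}}
\begin{pmatrix}I&-A_{\mathrm{lh}}A_{\mathrm{hh}}^{-1}\end{pmatrix}
+\begin{pmatrix}0&0\\0&A_{\mathrm{hh}}^{-1}\end{pmatrix},
$$

so $\|R\|\le C(1+\|R_{\mathrm{ll}}\|)$.

By (10), rows $2,\dots,N$ of $R_{\mathrm{ll}}$ have Hilbert–Schmidt norm at most $N^{s+6}/\tau=O(N^7)$. Stationarity controls the first row. From $A^\top\pi=\pi/f-\tau\pi$,

$$
\|R^\top\pi\|=\tau^{-1}\|R^\top(\pi/f)-\pi\|\le C(1+\|R\|)/\tau .
\tag{11}
$$

Write

$$
\varphi_1=\pi-(\Pi_N-\Pi_1)\pi-(I-\Pi_N)\pi .
$$

Apply (11) to the first term and the bound on rows $2,\dots,N$ to the second. The third has norm $O(N^{-s})$ because $\pi\in H$. The first row of $R_{\mathrm{ll}}$ therefore has norm $O(N^7)+o(1)\|R\|$. Absorbing the last term gives

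$$
\|R\|=O(N^7).
\tag{12}
$$

*Step 3: smooth test functions.* Let $\|\alpha\|_H,\|\beta\|_H\le1$. Write $\alpha=\langle\alpha,1\rangle\pi+\alpha_0$, so that $\langle\alpha_0,1\rangle=0$ and $\|\alpha_0\|_H\le C$. By (11) and (12), the multiple of $\pi$ contributes $O(N^{8-s})$ to $\langle\alpha,R\beta\rangle$.

Put $M=\lceil\sqrt N\rceil$. Replacing $\alpha_0$ and $\beta$ by their projections under $\Pi_M$ changes $\langle\alpha_0,R\beta\rangle$ by

$$
O(M^{-s}\|R\|)=O(N^{7-s/2}).
$$

The projected pairing does not involve the first row, so (10) bounds it by

$$
O(N^3M^{s+3}/\tau)=O(N^{(11-s)/2}).
$$

For $s\ge16$, all three contributions are $O(1/N)$, uniformly in $\alpha$ and $\beta$. This proves (R3).

### A.5 All tokens, and actions

For almost every $y$, the function $f=g(y\mid\cdot)$ is smooth, positive and nonconstant, and $T_y$ is a positive multiple of $DK$. Each such token is therefore almost surely regular when $K$ is a transition. Conditions (R1)–(R3) are Borel in $(K,y)$. By Fubini's theorem, almost surely almost every token is regular. This proves Theorem 1.

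For a controlled world, apply the argument to each $K_u$. Section A.2 is unchanged. In A.4, use the stationary density of $K_u$ in place of $\pi$. In A.3, the initial density does not move, so $\alpha$ is unrestricted. A vanishing derivative of $\langle\pi,r\rangle$ would then force $S^\top\pi=0$, and (9) would give $\pi=0$. The argument for $\langle\ell,1\rangle$ is unchanged. This supplies the regularity used in Corollary 7. ∎
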